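# The Price of Calibrated Learning to Defer with Separately Trained Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A *learning to defer* (L2D) system forecasts whether its classifier and a human expert will be correct, and it routes each case by comparing the two forecasts. The one-vs-all reduction of Verma & Nalisnick (2022) makes these forecasts separate learning problems. We ask whether separately trained forecasts can be calibrated on the cases routed to them, on average over deferral costs. We find the minimax rate in high dimensions. Suppose the learner must match the best constant classifier and must identify one relevant binary feature among $D$, where $16n\le D\le \exp(n^{1/3})$ and $n$ is the sample size. Then the optimal calibration error is $\Theta(1/\log n)$. The lower bound allows any losses, architectures, per-forecast recalibration and shared randomness. The upper bound comes from logistic regression with a compositional penalty whose strength is random and shared. We also prove that, under any feature distribution, a separately trained system with worst-case error $\varepsilon$ has a mean expert forecast within $\tilde O(\varepsilon\log n)$ of a fixed kernel smoother. As a consequence, no such system learns Gaussian halfspaces with polynomial sample complexity. By contrast, one jointly fitted calibration map achieves error $O(n^{-1/4})$.

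## 1. Introduction

Automated systems increasingly share consequential decisions with people. In *learning to defer* (L2D) (Madras et al., 2018; Mozannar & Sontag, 2020), the system either answers a case itself or passes it to an expert. A clinic might let a model read routine images and send the others to a dermatologist. To plan around such a system, the clinic needs to know how often each party will be right on the cases that it receives.

Verma & Nalisnick (2022) made calibration a design goal for L2D. They showed that the softmax surrogate can assign the expert a probability of being correct that exceeds one. Their remedy was a one-vs-all (OvA) reduction, with one binary problem per class and another for the expert. Separating the problems has since become a design principle (Verma et al., 2023; Montreuil et al., 2026). One attraction is modularity: the classifier and the expert model can be trained, recalibrated and replaced separately.

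The theory behind this design describes the Bayes optimum. Calibration matters most away from that optimum, when the model has failed to learn something and ought to say so. A single binary forecast can be calibrated at a polynomial rate however hard the task is. An L2D system, though, uses each forecast only on a set of cases that the *other* forecast helps to select.

In this paper, we determine what it costs to calibrate separately trained forecasts on those sets. We measure calibration on average over deferral costs, and we also require the classifier to match the best constant prediction.

- With at least $16n$ binary features, every separately trained system that can identify one relevant feature has worst-case error $\Omega(1/\log n)$ (Theorem 3.2).
- The rate $O(1/\log n)$ is attainable, together with accuracy guarantees, for every countable class of bounded features whose Rademacher complexity decays polynomially (Theorem 4.1). We do not claim that this learner is computationally efficient.
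- Under any feature distribution, a separately trained system whose error is substantially below $1/\log n$ behaves on average like a kernel smoother (Theorem 3.3). This gives an exponential sample lower bound for Gaussian halfspaces (Corollary 3.4).

Thus, in the high-dimensional worst case, error $\varepsilon$ costs $\exp(\Theta(1/\varepsilon))$ examples with separate training, against a polynomial number with joint recalibration. No choice of surrogate loss closes this gap.

## 2. Background: Learning to Defer with Separate Forecasts

**Data.** Examples $(x,y,m)$ are drawn from a distribution $P$. Here $x\in\mathcal X$ is a feature vector, $y\in\{1,\dots,K\}$ is its label with $K\ge2$, and $m$ is the expert's prediction. We write $\mu$ for the law of $x$. We write $z_m=\mathbb I[m=y]$ for the expert's correctness and $\beta(x)=\mathbb P(z_m=1\mid x)$ for the expert's accuracy. Inner products and $L^p$ norms are taken with respect to $\mu$. All maps are measurable, and $C$ and $c_0$ denote positive universal constants.

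**Models.** A system consists of a classifier $h$ and two forecasts $c,q:\mathcal X\to[0,1]$. The confidence $c$ forecasts $z_h=\mathbb I[h(x)=y]$, and $q$ forecasts $z_m$. If using the expert costs $\theta$ more than using the classifier, the rejector is
$$r_\theta(x)=\mathbb I[\,q(x)-c(x)\ge\theta\,].$$
Varying $\theta$ over $[-1,1]$ traces the accuracy–coverage curve. In the logistic OvA system, $h=\arg\max_k g_k$, $c=\max_k\sigma(g_k)$ and $q=\sigma(g_\bot)$, where $\sigma$ is the sigmoid.

**Learning.** A learner receives $n$ independent examples and an independent random seed.

**Definition 2.1.** A learner is *decoupled* if $(h,c)$ is a function of the seed and $(x_i,y_i)_{i\le n}$, while $q$ is a function of the seed and $(x_i,z_{m,i})_{i\le n}$.

The two sides may use different algorithms and unlimited computation. They share the seed and the training features, and they may know $\mu$. The definition covers the OvA reduction with any separately trained binary learners, followed by any separate recalibration. It also covers a softmax classifier paired with a separate expert model. It does not cover heads that jointly train a shared network, a case we return to at the end of Section 3.

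**Calibration.** We ask that each forecast be right on average over the cases routed to it. The *deferral calibration error* is
$$\mathrm{DCE}=\frac12\int_{-1}^{1}\Big(\big|\mathbb E[(q-z_m)\,r_\theta]\big|+\big|\mathbb E[(c-z_h)(1-r_\theta)]\big|\Big)\,d\theta, \tag{1}$$
where expectations are over a test example. This is a weak requirement. At each cost it checks only two averages, and it vanishes whenever the pair $(c,q)$ is jointly calibrated.

A classifier could evade any such check by guessing at random and reporting confidence $1/K$. We exclude this by charging for its shortfall against the best constant label:
$$\mathrm{Reg}=\Big(\max_k \mathbb P(y=k)-\mathbb P(h(x)=y)\Big)_+ .$$

**Definition 2.2.** A learner is *$\varepsilon$-calibrated under $\mu$* if $\mathbb E[\mathrm{DCE}+\mathrm{Reg}]\le\varepsilon$ for every $P$ with feature distribution $\mu$. The expectation is over the sample and the seed.

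## 3. The Problem with Decoupled Training

Calibrating each forecast by itself does not suffice. Consider two equally likely inputs. The expert's accuracies on them are $(0.9,0.5)$, and $q$ reports these exactly. The classifier's accuracies are $(1,0.4)$, and $c$ reports their average, $0.7$. Both forecasts are perfectly calibrated. Yet at $\theta=0$ the system defers the first input and keeps the second. It reports accuracy $0.8$ and achieves $0.65$, which is worse than either party alone.

In this example one forecast has learned a pattern that the other has missed. We now show that a decoupled learner cannot avoid such mismatches.

**Reciprocity.** Let $\mathcal U$ be the set of functions $\mathcal X\to[-1,1]$. For $u,v\in\mathcal U$, define a distribution $P_{u,v}$ as follows. Draw $x\sim\mu$. With probability $(1+u(x))/2$ set $y=1$, and otherwise draw $y$ uniformly. Independently, make the expert correct with probability $\beta_v(x)=(1+v(x))/2$. An incorrect expert predicts $y+1$ modulo $K$. Class $1$ is always a Bayes prediction, with accuracy
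$$\alpha_u(x)=\frac{K+1}{2K}+\kappa\,u(x),\qquad \kappa=\frac{K-1}{2K}\ge\frac14 .$$

For a decoupled learner, the mean of $c(x)$ over training depends only on $u$. Call it $\bar c_u(x)$. Likewise, the mean $\bar q_v(x)$ of $q(x)$ depends only on $v$. Define the *responses*
$$a(u)=\frac{\bar c_u-\bar c_0}{\kappa},\qquad b(v)=2(\bar q_v-\bar q_0). \tag{2}$$
A perfect learner has $a(u)=u$ and $b(v)=v$. Every decoupled learner has $|a|\le4$ and $|b|\le2$.

**Proposition 3.1.** *If a decoupled learner is $\varepsilon$-calibrated under $\mu$, then for all $u,v\in\mathcal U$,*
$$\big|\langle v,a(u)\rangle-\langle u,b(v)\rangle\big|\le64\,\varepsilon. \tag{3}$$

The proof is in Appendix A. The two responses must be approximately adjoint, and exactly adjoint maps are linear. Our lower bounds measure how much nonlinearity the slack in (3) permits.

**A Logarithmic Barrier.** Constant forecasts are easy to calibrate, so a lower bound must require some learning. On $\mathcal X=\{-1,1\}^D$, say that a learner *finds a single feature under $\mu$* if
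$$\mathbb E\|q-\beta\|_1\le\tfrac14\quad\text{whenever }\beta(x)=\tfrac12(1\pm x_j)\text{ for some coordinate }j .$$
Without a calibration requirement, $O(\log D)$ examples suffice for this task.

**Theorem 3.2.** *Let $K\ge2$ and $D\ge16n$. There is a distribution $\mu$ on $\{-1,1\}^D$ such that every decoupled learner that uses $n$ examples, finds a single feature under $\mu$, and is $\varepsilon$-calibrated under $\mu$ has*
$$\varepsilon\ \ge\ \frac{1}{512\log_2(16n)} .$$

The proof, in Appendix B, builds a chain of $O(\log n)$ random targets. The first is a single feature, which the learner must learn. The last is a random truth table, which it cannot learn. We give consecutive targets to opposite sides of the system. By (3), the amount learned then falls by only $O(\varepsilon)$ per step.

**Calibration Forces Linearity.** The obstruction is not specific to that distribution.

**Theorem 3.3.** *Let $\mu$ be arbitrary and $0<\varepsilon\le1/2$. Suppose a decoupled learner uses $n$ examples and is $\varepsilon$-calibrated under $\mu$. Then there are a function $q_0:\mathcal X\to[0,1]$ and a kernel $\Lambda:\mathcal X^2\to[-n,n]$ such that, for every $P$ with feature distribution $\mu$,*
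$$\Big\|\,\mathbb E q-q_0-\int\Lambda(\cdot,x')\big(\beta(x')-\tfrac12\big)\,d\mu(x')\Big\|_1\le\Gamma,\qquad \Gamma=C\varepsilon\ln\frac1\varepsilon\,\ln\frac n\varepsilon . \tag{4}$$
*Consequently, the smoother $\hat q(x)=q_0(x)+\frac1{N}\sum_{i\le N}\Lambda(x,x_i)(z_{m,i}-\frac12)$, fitted on $N$ examples, satisfies*
$$\mathbb E\|\hat q-\beta\|_1\le\mathbb E\|q-\beta\|_1+\Gamma+n/\sqrt N .$$

The proof is in Appendix C. The kernel is fixed before any label is seen. So when $\Gamma$ is small, the expert model can save only a polynomial factor in sample size over a kernel method. This rules out even halfspaces.

**Corollary 3.4.** *Let $\mu$ be the standard Gaussian on $\mathbb R^d$ with $d\ge2$, and let $0<\varepsilon\le1/2$. Suppose a decoupled learner is $\varepsilon$-calibrated under $\mu$. Suppose also that $\mathbb E\|q-\beta\|_1\le\varepsilon$ whenever $\beta$ is the indicator of a halfspace through the origin. Then its sample size satisfies*
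$$n\ \ge\ \varepsilon\,\exp\Big(c_0\min\big\{d,\ (\varepsilon\ln\tfrac1\varepsilon)^{-2/3}\big\}\Big).$$

**Scope of the Lower Bound.** Theorem 3.2 is compatible with Bayes consistency, because it tests calibration on targets that may be too complex to learn from $n$ examples. Appendix F gives two variants. The first applies to every learner, including shared networks: to beat the logarithmic rate, one side's labels must move the other side's forecast by $\Omega(1/\log n)$. The second uses only nonnegative costs, and in exchange it also charges for the expected calibration error of each forecast.

## 4. Attaining the Optimal Rate

### 4.1 Logistic Heads with a Shared Random Penalty

Each head must be calibrated against a test built from the other head, which it never sees. That test can be more complex than either head, so simply enlarging both model classes enlarges the tests as well. We use a penalty under which the test costs about as much as the two heads together.

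Let $\mathcal H$ be a countable class of features $\mathcal X\to[-1,1]$, and put $\mathcal A=\mathcal H\cup(-\mathcal H)\cup\{1,-1\}$. Let $\mathrm{Lip}_0$ be the set of $1$-Lipschitz functions $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$. Define
$$\mathcal B_0=\operatorname{conv}\mathcal A,\qquad \mathcal B_{j+1}=\operatorname{conv}\Big(\mathcal A\cup\big\{\tfrac12\,\phi\circ f:\ f\in\mathcal B_j,\ \phi\in\mathrm{Lip}_0\big\}\Big).$$
Set $\mathcal B=\bigcup_j\mathcal B_j$ and $\mathcal N(g)=\inf\{s>0:g\in s\mathcal B\}$. This is a weight norm for networks of unbounded depth with learned activations.

For a function class $\mathcal F$ and independent uniform signs $s_i$, write
$$\mathfrak R_n(\mathcal F)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i s_if(x_i),\qquad \rho=\mathfrak R_n(\mathcal A)+n^{-1/3}.$$
Assume $\rho\le1/16$ and put $L=\lfloor\frac14\log_2(1/\rho)\rfloor$. Let $h$ be any classifier that is fixed in advance or trained on separate $(x,y)$ data. The learner has two steps.

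1. Draw $j$ uniformly from $\{L+1,\dots,2L\}$, and give $\lambda=2^{-j}$ to both heads.
2. Each head, using its own labels $z_i$, finds a function $\hat g$ within $1/n$ of the infimum of
$$\frac1n\sum_i\ell(g(x_i),z_i)+\lambda\,\mathcal N(g),\qquad \ell(g,z)=\ln(1+e^g)-zg . \tag{5}$$
The head with labels $z_h$ returns $c=\sigma(\hat g_h)$. The head with labels $z_m$ returns $q=\sigma(\hat g_m)$.

### 4.2 Theoretical Analysis

**Theorem 4.1.** *Let $\mathcal H$ be as above, with $\rho\le1/16$. For every $P$ and every $h$, this decoupled learner satisfies*
$$\mathbb E\,\mathrm{DCE}\le\frac{C}{\ln(1/\rho)} .$$
*Moreover, let $R$ be the population logistic risk of either head. For every finite combination $g=\sum_i\gamma_if_i$ with $f_i\in\mathcal A$,*
$$\mathbb E\,R(\hat g)\le R(g)+\rho^{1/4}\sum_i|\gamma_i|+C\rho^{1/2}. \tag{6}$$

The proof is in Appendix D. First-order optimality bounds the calibration error by the penalties $\lambda\mathcal N(\hat g)$ that the heads pay. At a particular $\lambda$ these may be large. Their sum over a geometric grid telescopes to a constant, so their average is $O(1/L)$.

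**Corollary 4.2.** *Let $K\ge2$, let $n$ exceed a universal constant, and let $16n\le D\le\exp(n^{1/3})$. Consider decoupled learners on $\{-1,1\}^D$ that use $n$ examples and find a single feature under every $\mu$. The infimum of the $\varepsilon$ for which such a learner is $\varepsilon$-calibrated under every $\mu$ is $\Theta(1/\log n)$, with constants independent of $D$ and $K$.*

When $K=2$, each class head observes all of $y$, so the optimal learner can be written as a three-head OvA system. When $K>2$, the lower bound still covers OvA, but our upper bound lets the classifier side use the whole label.

### 4.3 A Joint Calibration Map

For comparison, we record what standard histogram binning (Zadrozny & Elkan, 2001) achieves when applied to both forecasts at once. Divide $[0,1]^2$ into $\lceil n^{1/4}\rceil^2$ equal squares, and assign each input to the square containing $(c(x),q(x))$. Replace $c$ and $q$ by the means of $z_h$ and $z_m$ in that square on $n$ held-out examples, using $1/2$ for empty squares.

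**Proposition 4.3.** *For every system and every $P$, the recalibrated system, routing with its new forecasts, has $\mathbb E\,\mathrm{DCE}\le3n^{-1/4}$. The expected Brier score of each forecast increases by at most $3n^{-1/4}$.*

The proof is in Appendix E. Empirical risk minimization followed by this map meets the accuracy and calibration requirements of Theorem 3.2 with $\mathrm{poly}(\log D,1/\varepsilon)$ examples. It meets those of Corollary 3.4 with $\mathrm{poly}(d,1/\varepsilon)$ examples. The exponential cost is therefore due to decoupling.

## 5. Related Work

Comparing separately estimated human and machine confidences goes back at least to Raghu et al. (2019). Verma & Nalisnick (2022) gave a consistent OvA surrogate, and Verma et al. (2023) extended it to several experts. Cao et al. (2023) obtained bounded estimates from an asymmetric softmax. Montreuil et al. (2026) pair a softmax classifier with independent expert heads, prove excess-risk bounds, and allow disjoint networks. These guarantees concern the Bayes optimum or excess risk relative to it, and they do not give distribution-free calibration on the routed cases. Nalisnick et al. (2026) show that good delegation needs a rejector that is calibrated finely enough. Peng et al. (2025) prove a no-free-lunch theorem for combining given calibrated predictors. In our setting the two training algorithms may be designed together, and the question is how much data they need.

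Our error measure is a weak form of decision calibration (Zhao et al., 2021). Averaging over costs makes its tests Lipschitz, as in Kakade & Foster (2008). Multicalibration (Hébert-Johnson et al., 2018) protects against a class of tests fixed in advance. The closest precedent for Theorem 4.1 is Błasiok et al. (2024), who show that loss minimization yields multicalibration at most network sizes. We borrow their idea of telescoping a bounded loss over model complexity. That argument bounds calibration error by the square root of a loss decrease. Our homogeneous penalty avoids the square root, which is needed to match Theorem 3.2. Dwork & Tankala (2025) study predictors that pass tests larger than themselves. Our bound on the complexity of $\mathcal B$ follows the layerwise method of Bartlett & Mendelson (2002).

Logarithmic gaps between almost linear and linear maps are classical in the theory of twisted sums (Enflo et al., 1975; Kalton & Peck, 1979). They also arise for maps that nearly preserve transition probabilities (Cuesta & Wolf, 2019). Our doubling arguments are in that tradition, with the sample size in place of the dimension. The last step of Corollary 3.4 is a standard correlation argument against linear methods; see Barron (1993) and Kamath et al. (2020).

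## 6. Conclusions

Splitting L2D into separate problems preserves consistency, but it makes calibration on the routed cases exponentially more expensive in the high-dimensional worst case. Separately trained components should therefore be recalibrated together whenever one of them changes. Our bounds average over deferral costs, and we have not determined the optimal rate at a single fixed cost. It also remains open whether an efficient decoupled learner attains the rate of Theorem 4.1.

## References

- Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Barron, A. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- Bartlett, P. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 2002.
- Błasiok, J., Gopalan, P., Hu, L., Kalai, A. T., and Nakkiran, P. Loss minimization yields multicalibration for large neural networks. *ITCS*, 2024.
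- Cao, Y., Mozannar, H., Feng, L., Wei, H., and An, B. In defense of softmax parametrization for calibrated and consistent learning to defer. *NeurIPS*, 2023.
- Cuesta, J. and Wolf, M. M. Are almost-symmetries almost linear? arXiv:1812.10019, 2019.
- Dwork, C. and Tankala, P. Supersimulators. Preprint, 2025.
- Enflo, P., Lindenstrauss, J., and Pisier, G. On the "three space problem". *Math. Scand.*, 1975.
- Hébert-Johnson, Ú., Kim, M., Reingold, O., and Rothblum, G. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- Kakade, S. and Foster, D. Deterministic calibration and Nash equilibrium. *JCSS*, 2008.
- Kalton, N. and Peck, N. Twisted sums of sequence spaces and the three space problem. *Trans. AMS*, 1979.
- Kamath, P., Montasser, O., and Srebro, N. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
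- Madras, D., Pitassi, T., and Zemel, R. Predict responsibly: Improving fairness and accuracy by learning to defer. *NeurIPS*, 2018.
- Montreuil, Y., Carlier, A., Ng, L. X., and Ooi, W. T. Beyond augmented-action surrogates for multi-expert learning-to-defer. arXiv:2604.09414, 2026.
- Mozannar, H. and Sontag, D. Consistent estimators for learning to defer to an expert. *ICML*, 2020.
- Nalisnick, E., Zhang, C., Qian, S., and Wang, Y. Human-AI teaming through the lens of calibration. arXiv:2606.10906, 2026.
- Peng, K., Garg, N., and Kleinberg, J. A no free lunch theorem for human-AI collaboration. *AAAI*, 2025.
- Raghu, M., Blumer, K., Corrado, G., Kleinberg, J., Obermeyer, Z., and Mullainathan, S. The algorithmic automation problem: Prediction, triage, and human effort. Preprint, 2019.
- Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning*. Cambridge University Press, 2014.
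- Sion, M. On general minimax theorems. *Pacific J. Math.*, 1958.
- Verma, R. and Nalisnick, E. Calibrated learning to defer with one-vs-all classifiers. *ICML*, 2022.
- Verma, R., Barrejón, D., and Nalisnick, E. Learning to defer to multiple experts: Consistent surrogate losses, confidence calibration, and conformal ensembles. *AISTATS*, 2023.
- Zadrozny, B. and Elkan, C. Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers. *ICML*, 2001.
- Zhao, S., Kim, M., Sahoo, R., Ma, T., and Ermon, S. Calibrating predictions to decisions: A novel approach to multi-class calibration. *NeurIPS*, 2021.

## Appendix A. Proof of Proposition 3.1

Fix a trained system under $P_{u,v}$. Since $\int_{-1}^1r_\theta\,d\theta=1+q-c$, definition (1) gives
$$\big|\mathbb E[(q-z_m)(1+q-c)]-\mathbb E[(c-z_h)(1+c-q)]\big|\le2\,\mathrm{DCE}.$$
Conditioning on $x$ replaces $z_m$ by $\beta_v$, and $z_h$ by $\mathbb P(y=h(x)\mid x)$. Class $1$ is a Bayes prediction, so the latter function is at most $\alpha_u$, and the difference has mean $\mathrm{Reg}$. As $0\le1+c-q\le2$, replacing it by $\alpha_u$ changes the expression by at most $2\,\mathrm{Reg}$.

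The two products $qc$ cancel. What remains is
$$S=\langle q-\beta_v,1+q\rangle-\langle c-\alpha_u,1+c\rangle+\langle\beta_v,c\rangle-\langle\alpha_u,q\rangle, \tag{7}$$
and $|S|\le2(\mathrm{DCE}+\mathrm{Reg})$.

Now average over training. By decoupling, the first term of (7) has a mean $T_1(v)$ that depends only on $v$. The second has a mean $T_2(u)$ that depends only on $u$. Hence
$$T(u,v):=T_1(v)-T_2(u)+\langle\beta_v,\bar c_u\rangle-\langle\alpha_u,\bar q_v\rangle\quad\text{satisfies}\quad|T(u,v)|\le2\varepsilon. \tag{8}$$
A double difference removes $T_1$ and $T_2$:
$$T(u,v)-T(u,0)-T(0,v)+T(0,0)=\tfrac12\langle v,\bar c_u-\bar c_0\rangle-\kappa\langle u,\bar q_v-\bar q_0\rangle .$$
The right side equals $\frac\kappa2\big(\langle v,a(u)\rangle-\langle u,b(v)\rangle\big)$. The left side has absolute value at most $8\varepsilon$. Since $\kappa\ge1/4$, (3) follows. ∎

## Appendix B. Proof of Theorem 3.2

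**The distribution.** Let $L$ be the least even integer with $2^L\ge4n$, so that $2^L<16n$. Draw $\xi$ uniformly from $\{-1,1\}^L$. Let the first $2^L$ coordinates of $x$ be the parities $\chi_S(\xi)=\prod_{i\in S}\xi_i$ for $S\subseteq\{1,\dots,L\}$, and set the other coordinates to $1$. This defines $\mu$. Since $x$ determines $\xi$, we regard functions of $\xi$ as functions of $x$.

For $0\le t\le L$, let $\pi_t$ be the law of
$$w(\xi)=F(\xi_1,\dots,\xi_t)\,\chi_S(\xi).$$
Here $F$ is a uniformly random $\{-1,1\}$-valued function, and $S$ is an independent uniform subset of $\{t+1,\dots,L\}$. Under $\pi_0$, $w$ is a signed coordinate of $x$. Under $\pi_L$, its $2^L$ values are independent signs. At every level, $\mathbb Ew=0$ pointwise.

**Coupling adjacent levels.** Fix $t<L$ and draw $w'=F\chi_S\sim\pi_{t+1}$. Independently draw uniform $e\in\{-1,1\}$ and $i\in\{0,1\}$. Set
$$w(\xi)=F(\xi_1,\dots,\xi_t,e)\,(e\,\xi_{t+1})^i\,\chi_S(\xi).$$
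Given $(e,i)$, the function $e^iF(\cdot,e)$ is uniform. Thus $w\sim\pi_t$, and $w$ is independent of $e$. Also $w'$ is independent of $e$.

On the half-cube $\xi_{t+1}=e$, the functions $w$ and $w'$ agree. On the other half, $w$ has mean zero given $(w',e)$, because of the factor $(-1)^i$. On that same half, $w'$ has mean zero given $(w,e)$, because $w$ does not involve $F(\cdot,-e)$. Each point lies in the first half with probability $1/2$. Therefore
$$\mathbb E[w\mid w']=\tfrac12w',\qquad\mathbb E[w'\mid w]=\tfrac12w. \tag{9}$$

**Moving along the chain.** Define
$$A_t=\mathbb E_{w\sim\pi_t}\langle w,a(w)\rangle,\qquad B_t=\mathbb E_{w\sim\pi_t}\langle w,b(w)\rangle .$$
Apply (3) with $(u,v)=(w',w)$, take expectations and use (9). This gives $|A_{t+1}-B_t|\le128\varepsilon$. The choice $(u,v)=(w,w')$ gives $|B_{t+1}-A_t|\le128\varepsilon$. Since $L$ is even, the sequence $B_0,A_1,B_2,\dots$ ends at $B_L$. Hence
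$$B_0-B_L\le128L\varepsilon. \tag{10}$$

**The endpoints.** Since $\mathbb Ew=0$, we have $B_t=2\,\mathbb E\langle w,\bar q_w\rangle$. At level $0$, the learner finds a single feature, so $\|\bar q_w-\beta_w\|_1\le1/4$ by Jensen's inequality. Thus
$$B_0\ge2\,\mathbb E\langle w,\beta_w\rangle-\tfrac12=\tfrac12 .$$
At level $L$, we have $B_L=\mathbb E[w(x)(2q(x)-1)]$ for a test point $x$. If $x$ is not a training point, then $w(x)$ is a fair sign independent of the training data and the seed. So $B_L\le n/2^L\le1/4$.

By (10), $\varepsilon\ge1/(512L)$, and $L<\log_2(16n)$. ∎

## Appendix C. Proofs of Theorem 3.3 and Corollary 3.4

### C.1 Proof of Theorem 3.3

Let $(v,w)$ be any finitely supported random pair in $\mathcal U^2$, and put $M(x,x')=\mathbb E[w(x)v(x')]$. We first prove
$$\mathbb E\langle w,b(v)\rangle\le n\|M\|_{L^1(\mu\otimes\mu)}+\Gamma. \tag{11}$$
The kernel will then come from duality.

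**Random sums.** Let $(v_j,w_j)$ be independent copies of the pair, and let $s_j$ be independent uniform signs. Put $\tau^2=1/(8\ln(1/\varepsilon))$, so that $\tau<1/2$. Define
$$V_k=\frac\tau{\sqrt k}\sum_{j\le k}s_jv_j,\qquad W_k=\frac\tau{\sqrt k}\sum_{j\le k}s_jw_j .$$
These sums may leave $[-1,1]$, so we clip them smoothly. Let $\psi$ be the odd function with $\psi'(s)=\min\{1,(3/2-|s|)_+\}$. Then $|\psi|\le1$, the derivative $\psi'$ is $1$-Lipschitz, and $|s-\psi(s)|\le(|s|-1/2)_+$. Hoeffding's inequality gives
$$\mathbb E\|V_k-\psi(V_k)\|_1\le\int_{1/2}^\infty2e^{-s^2/(2\tau^2)}ds\le4\tau^2e^{-1/(8\tau^2)}\le\varepsilon,$$
and the same bound holds for $W_k$. Combine this with (3), $|a|\le4$ and $|b|\le2$. For all $k$ and $l$,
$$\big|\mathbb E\langle V_l,a(\psi(W_k))\rangle-\mathbb E\langle W_k,b(\psi(V_l))\rangle\big|\le70\varepsilon. \tag{12}$$
We follow the quantity $\Phi_k=\mathbb E\langle W_k,b(\psi(V_k))\rangle$ as $k$ doubles.

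**The first term.** Since $\tau<1/2$, we have $\Phi_1=\tau\,\mathbb E[s_1\langle w_1,b(\tau s_1v_1)\rangle]$. By (3), $\langle w_1,b(\tau s_1v_1)\rangle$ is within $64\varepsilon$ of $\tau s_1\langle v_1,a(w_1)\rangle$. By (3) again, $\langle v_1,a(w_1)\rangle$ is within $64\varepsilon$ of $\langle w_1,b(v_1)\rangle$. Hence
$$\big|\Phi_1-\tau^2\,\mathbb E\langle w,b(v)\rangle\big|\le64\varepsilon(\tau+\tau^2)\le64\varepsilon. \tag{13}$$

**Doubling.** The two halves of a sum of length $2k$ are exchangeable, so
$$\Phi_{2k}=\sqrt2\,\mathbb E\langle W_k,b(\psi(V_{2k}))\rangle .$$
By (12), this is within $70\sqrt2\,\varepsilon$ of $\sqrt2\,\mathbb E\langle V_{2k},a(\psi(W_k))\rangle$. The second half of $V_{2k}$ has mean zero and is independent of $W_k$. So the last expression equals $\mathbb E\langle V_k,a(\psi(W_k))\rangle$, which by (12) is within $70\varepsilon$ of $\Phi_k$. Thus
$$|\Phi_{2k}-\Phi_k|\le170\varepsilon. \tag{14}$$

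**Long sums.** Since $\mathbb EW_k=0$, we have $\Phi_k=2\,\mathbb E\langle W_k,\bar q_{\psi(V_k)}\rangle$. Fix a test point $x$ and training points $x_1,\dots,x_n$. For $r\in[-1,1]^n$, let $F(r)$ be the mean of $q(x)$ over the seed and over independent labels $z_{m,l}\sim\mathrm{Bernoulli}((1+r_l)/2)$.

The function $F$ is multilinear with values in $[0,1]$. Its first and mixed second partial derivatives are therefore bounded by $1/2$ in absolute value. Put $G(r)=2F(\psi(r_1),\dots,\psi(r_n))$ for $r\in\mathbb R^n$. Each $\partial_lG$ is bounded by $1$ and is $1$-Lipschitz in every coordinate. Hence
$$\big|G(r+\delta)-G(r)-\nabla G(r)\cdot\delta\big|\le\tfrac12\Big(\sum_l|\delta_l|\Big)^2 .$$

Write $\mathbf V=(V_k(x_l))_{l\le n}$, and let $\mathbf V^{(j)}$ be this vector without its $j$-th summand. In the $j$-th term of $W_k(x)G(\mathbf V)$, expand $G$ around $\mathbf V^{(j)}$, which is independent of $(s_j,v_j,w_j)$. The zeroth-order term has mean zero, and we obtain
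$$\frac\tau{\sqrt k}\,\mathbb E[s_jw_j(x)G(\mathbf V)]\le\frac{\tau^2}k\sum_lM(x,x_l)\,\mathbb E\,\partial_lG(\mathbf V^{(j)})+\frac{\tau^3n^2}{2k^{3/2}} .$$
Sum over $j$, use $|\partial_lG|\le1$, and integrate over $x,x_1,\dots,x_n$. This gives
$$\Phi_k\le\tau^2\big(n\|M\|_1+n^2/\sqrt k\big). \tag{15}$$

Take $k=2^L$ with $L=\lceil\log_2(n^4/\varepsilon^2)\rceil$. Then (13), (14) and (15) give
$$\mathbb E\langle w,b(v)\rangle\le n\|M\|_1+\varepsilon+8\ln(1/\varepsilon)\,(64+170L)\,\varepsilon ,$$
which proves (11).

**Duality.** Let $\mathcal K$ be the ball of radius $n$ in $L^\infty(\mu\otimes\mu)$. It is convex and weak-$*$ compact. For $\Lambda\in\mathcal K$, write $(\Lambda v)(x)=\int\Lambda(x,x')v(x')\,d\mu(x')$. Since $n\|M\|_1=\max_{\Lambda\in\mathcal K}\mathbb E\langle w,\Lambda v\rangle$, inequality (11) says that
$$\min_{\Lambda\in\mathcal K}\mathbb E\langle w,b(v)-\Lambda v\rangle\le\Gamma .$$

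Fix a finite set of pairs $(v,w)$. The objective is affine and continuous both in $\Lambda$ and in the distribution on this set. By the minimax theorem (Sion, 1958), one $\Lambda$ satisfies $\langle w,b(v)-\Lambda v\rangle\le\Gamma$ for all pairs in the set. Each of these constraints is weak-$*$ closed. By compactness, one $\Lambda$ satisfies them for all of $\mathcal U^2$.

Taking $w=\operatorname{sign}(b(v)-\Lambda v)$ gives $\|b(v)-\Lambda v\|_1\le\Gamma$. For any $P$ with feature distribution $\mu$, put $v=2\beta-1$. The law of $(x,z_m)$ is the same as under $P_{0,v}$, so $\mathbb Eq=\bar q_0+b(v)/2$. This proves (4) with $q_0=\bar q_0$.

Finally, $\hat q(x)$ has mean $q_0(x)+\frac12(\Lambda v)(x)$ and standard deviation at most $n/(2\sqrt N)$. The last claim follows from (4), the triangle inequality and Jensen's inequality. ∎

### C.2 Proof of Corollary 3.4

Put $H=\ln(n/\varepsilon)$. If $d<16H$, the conclusion holds, so assume $d\ge16H$. Let $\nu=2\sqrt H>1$. For a uniformly random unit vector $e$, set
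$$v_e(x)=\operatorname{sign}(e\cdot x),\qquad w_e(x)=\sin(\nu\,e\cdot x),\qquad M(x,x')=\mathbb E_e[w_e(x)v_e(x')].$$
By (4) and the accuracy assumption,
$$\big\|\tfrac12+\tfrac12v_e-q_0-\tfrac12\Lambda v_e\big\|_1\le\varepsilon+\Gamma .$$
Pair this function with $w_e$ and average over $e$. Since $\mathbb E_ew_e=0$,
$$\mathbb E_e\langle w_e,v_e\rangle\le n\|M\|_2+2\varepsilon+2\Gamma. \tag{16}$$

For the left side, let $I(\nu)=\int_0^\infty\exp(-s^2/2)\sin(\nu s)\,ds$. Integration by parts gives $I'=1-\nu I$, and $I(0)=0$. Therefore
$$\langle w_e,v_e\rangle=\sqrt{\tfrac2\pi}\int_0^\nu\exp\Big(\frac{s^2-\nu^2}2\Big)ds\ \ge\ \sqrt{\tfrac2\pi}\int_0^\nu\exp\big(-\nu(\nu-s)\big)\,ds\ \ge\ \frac1{2\nu}.$$

For the right side, let $e'$ be an independent copy of $e$, and put $r=e\cdot e'$. The Gaussian characteristic function gives
$$\langle w_e,w_{e'}\rangle=\tfrac12\big(\exp(-\nu^2(1-r))-\exp(-\nu^2(1+r))\big).$$
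The spherical cap bound (Ball, 1997) gives $\mathbb P(|r|>1/2)\le2\exp(-d/8)$. Hence
$$\|M\|_2^2=\mathbb E\big[\langle w_e,w_{e'}\rangle\langle v_e,v_{e'}\rangle\big]\le\tfrac12\exp(-\nu^2/2)+\exp(-d/8)\le\tfrac32(\varepsilon/n)^2 .$$

Substituting into (16) yields $1/(4\sqrt H)\le4\varepsilon+2\Gamma\le C\varepsilon\ln(1/\varepsilon)\,H$. So $H\ge c_0(\varepsilon\ln(1/\varepsilon))^{-2/3}$. ∎

## Appendix D. Proofs of Theorem 4.1 and Corollary 4.2

We use four standard facts about Rademacher complexity (Shalev-Shwartz & Ben-David, 2014, Chapter 26).

- It is unchanged by taking convex hulls.
- Applying a fixed $1$-Lipschitz map at each sample point does not increase it (contraction).
- The expected supremum of population mean minus sample mean is at most twice the complexity (symmetrization).
- A finite class $\mathcal F$ bounded by $1$ has $\mathfrak R_n(\mathcal F)\le\sqrt{2\ln|\mathcal F|/n}$.

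### D.1 Properties of the Penalty

By induction, the sets $\mathcal B_j$ are increasing, convex, symmetric and bounded by $1$. Thus $\mathcal N$ is absolutely homogeneous and subadditive, and $\mathcal N(f)\le1$ for $f\in\mathcal A$. Each $\mathcal B_j$ is separable in the uniform norm. So the suprema below are measurable, and approximate minimizers can be chosen measurably.

If $\phi\in\mathrm{Lip}_0$ and $s>0$, then $\phi(s\,\cdot)/s\in\mathrm{Lip}_0$. Hence $g\in s\mathcal B$ implies $\phi\circ g\in2s\mathcal B$. That is,
$$\mathcal N(\phi\circ g)\le2\,\mathcal N(g). \tag{17}$$

We next show that
$$\mathfrak R_n(\mathcal B)\le5\rho. \tag{18}$$
Let $Q=\lceil n^{1/3}\rceil$, and cut $[-1,1]$ into $2Q$ equal intervals. Consider the $4^Q$ continuous functions that vanish at $0$ and have slope $\pm1$ on each interval. Every $\phi\in\mathrm{Lip}_0$ is within $2/Q$ of one of them on $[-1,1]$. Indeed, moving outward from $0$, choose each slope to head toward the value of $\phi$ at the next grid point. This keeps the error at most $1/Q$ on the grid, and hence at most $2/Q$ between grid points.

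Fix a sample and one of these functions $\phi$. The variable $\sup_{f\in\mathcal B_j}\frac1n\sum_is_i\phi(f(x_i))$ has mean at most $\mathfrak R_n(\mathcal B_j)$, by contraction. Changing one sign changes it by at most $2/n$. By the bounded differences inequality, it is sub-Gaussian about its mean with variance proxy $1/n$. Taking the maximum over the $4^Q$ functions gives
$$\mathfrak R_n(\mathrm{Lip}_0\circ\mathcal B_j)\le\mathfrak R_n(\mathcal B_j)+\frac2Q+\sqrt{\frac{4Q\ln2}n}\le\mathfrak R_n(\mathcal B_j)+5n^{-1/3}.$$
The complexity of a union of two symmetric classes is at most the sum of their complexities. Therefore
$$\mathfrak R_n(\mathcal B_{j+1})\le\mathfrak R_n(\mathcal A)+\tfrac12\mathfrak R_n(\mathcal B_j)+\tfrac52n^{-1/3}.$$
Induction gives $\mathfrak R_n(\mathcal B_j)\le2\mathfrak R_n(\mathcal A)+5n^{-1/3}$. Monotone convergence then gives (18).

### D.2 Proof of Theorem 4.1

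Condition on $h$. The choice of $L$ ensures $\rho^{1/2}\le\lambda\le\rho^{1/4}$. Write $\hat{\mathbb E}$ for the sample mean. For either head, let $V(\lambda)$ be the infimum of (5). Taking $g=0$ shows that $0\le V\le\ln2$. In particular, $\mathcal N(\hat g)\le2/\lambda$.

**The average penalty is small.** Evaluate the objective with penalty $\lambda/2$ at the solution $\hat g$ for $\lambda$. This gives
$$V(\lambda/2)\le V(\lambda)+\frac1n-\frac\lambda2\,\mathcal N(\hat g).$$
Averaging over the $L$ values $\lambda=2^{-j}$ telescopes, so
$$\mathbb E[\lambda\,\mathcal N(\hat g)]\le\frac{2\ln2}L+\frac2n. \tag{19}$$

**Residuals are nearly orthogonal to cheap tests.** Let $|f|\le1$. Compare $\hat g$ with $\hat g\pm sf$ in (5), where $s>0$. The loss has derivative $\sigma(g)-z$ and second derivative at most $1/4$. Choosing the better sign gives
$$s\,\big|\hat{\mathbb E}[(\sigma(\hat g)-z)f]\big|\le\frac1n+\frac{s^2}8+\lambda s\,\mathcal N(f).$$
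With $s=2/\sqrt n$, this becomes
$$\big|\hat{\mathbb E}[(\sigma(\hat g)-z)f]\big|\le\lambda\,\mathcal N(f)+n^{-1/2}. \tag{20}$$
The bound holds for all such $f$ at once, including those that depend on the data.

**The deferral tests are cheap.** After training, let $s(\theta)$ be the sign of $\mathbb E[(q-z_m)r_\theta]$. The expert's part of (1) equals $\mathbb E[(q-z_m)f_m]$, where
$$f_m=\phi(q-c),\qquad\phi(\Delta)=\tfrac12\int_{-1}^1s(\theta)\,\mathbb I[\theta\le\Delta]\,d\theta .$$
Here $|\phi|\le1$, and $\phi$ is $\frac12$-Lipschitz. Likewise, the classifier's part equals $\mathbb E[(c-z_h)f_h]$, where $f_h$ is a $\frac12$-Lipschitz function of $q-c$ bounded by $1$.

Since $4(\sigma-\frac12)\in\mathrm{Lip}_0$, inequality (17) gives $\mathcal N(q-c)\le\frac12(\mathcal N(\hat g_h)+\mathcal N(\hat g_m))$. Now apply (17) to $2(\phi-\phi(0))$. For $f\in\{f_h,f_m\}$,
$$\mathcal N(f)\le1+\tfrac12\big(\mathcal N(\hat g_h)+\mathcal N(\hat g_m)\big)\le3/\lambda. \tag{21}$$

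**Generalization.** Fix $\lambda$. Consider the functions $(\sigma(g)-z)f$ with $\mathcal N(g)\le2/\lambda$, $\mathcal N(f)\le3/\lambda$ and $|f|\le1$. We can write
$$(\sigma(g)-z)f=\tfrac14(\sigma(g)+f)^2-\tfrac14(\sigma(g)-f)^2-zf .$$
Squaring is $4$-Lipschitz on $[-2,2]$. By contraction and (18), this class has Rademacher complexity at most $C\rho/\lambda\le C\rho^{1/2}$. Symmetrization, together with (20) and (21), gives
$$\mathbb E\,\mathrm{DCE}\le\mathbb E\big[\lambda\mathcal N(\hat g_h)+\lambda\mathcal N(\hat g_m)\big]+2\rho^{1/4}+2n^{-1/2}+C\rho^{1/2}.$$
By (19), this is at most $4\ln2/L+C\rho^{1/4}$, which is $O(1/\ln(1/\rho))$.

**Accuracy.** The loss is $1$-Lipschitz in $g$. By contraction, symmetrization and (18),
$$\mathbb E\,R(\hat g)\le\mathbb E\,\hat{\mathbb E}\,\ell(\hat g,z)+C\rho^{1/2}.$$
For a fixed $g$, approximate optimality gives $\hat{\mathbb E}\,\ell(\hat g,z)\le\hat{\mathbb E}\,\ell(g,z)+\lambda\mathcal N(g)+1/n$. Taking expectations and using $\mathcal N(g)\le\sum_i|\gamma_i|$ proves (6). ∎

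### D.3 Proof of Corollary 4.2

The lower bound is Theorem 3.2. For the upper bound, split the sample in half.

Let $h$ predict the most frequent label in the first half. Then $\mathrm{Reg}$ is at most twice the Euclidean distance between the empirical and true label frequencies. So $\mathbb E\,\mathrm{Reg}\le C/\sqrt n$ for every $K$.

On the second half, apply Theorem 4.1 with $\mathcal H$ the set of coordinates. Since $D\le\exp(n^{1/3})$, the finite-class bound gives $\rho\le Cn^{-1/3}$. Hence $\mathbb E\,\mathrm{DCE}\le C/\ln n$.

If $\beta=(1\pm x_j)/2$, then $g=\pm\ln(1/\rho)\,x_j$ has logistic risk at most $\rho$. Since $|\sigma(g)-z|\le\ell(g,z)$, inequality (6) gives
$$\mathbb E\|q-\beta\|_1\le C\rho^{1/4}\ln(1/\rho).$$
This is at most $1/4$ for large $n$, so the learner finds a single feature. ∎

## Appendix E. Proof of Proposition 4.3

Let $Q=\lceil n^{1/4}\rceil$. Let $\tilde q$ be the new expert forecast, and let $q^*$ be the population mean of $z_m$ in each square. A square of probability $p>0$ receives $J\sim\mathrm{Binomial}(n,p)$ examples. Its expected squared estimation error is at most
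$$\mathbb E\frac1{4\max(1,J)}\le\mathbb E\frac1{2(J+1)}\le\frac1{2np}.$$
Thus $\mathbb E\|\tilde q-q^*\|_2^2\le Q^2/(2n)$. The same bound holds for the analogous functions $\tilde c$ and $c^*$.

Every new rejector is constant on each square. Therefore
$$\mathrm{DCE}\le\|\tilde q-q^*\|_1+\|\tilde c-c^*\|_1 ,$$
and the expectation of the right side is at most $Q\sqrt{2/n}\le3n^{-1/4}$.

Rounding $q$ to the midpoint of its bin raises its Brier score by at most $1/Q$. The function $q^*$ does at least as well as this rounding. So the expected Brier score of $\tilde q$ exceeds that of $q$ by at most $1/Q+Q^2/(2n)\le3n^{-1/4}$. The argument for $c$ is identical. ∎

## Appendix F. Two Variants of the Lower Bound

### F.1 Learners That Are Not Decoupled

Say that an arbitrary learner has *cross-influence at most $\iota$ under $\mu$* if the following holds for any two distributions with feature distribution $\mu$.

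- If they agree on the law of $(x,y)$, the resulting confidences can be coupled so that $\mathbb E\|c-c'\|_1\le\iota$.
- If they agree on the law of $(x,z_m)$, the resulting expert forecasts can be coupled so that $\mathbb E\|q-q'\|_1\le\iota$.

**Proposition F.1.** *In Theorem 3.2, replace decoupling by cross-influence at most $\iota$ under $\mu$. Then $\varepsilon+3\iota\ge1/(512\log_2(16n))$.*

*Proof.* The bound $|\mathbb ES|\le2\varepsilon$ for (7) did not use decoupling. Moreover, $S$ is a function of $c$ plus a function of $q$, and each is $3$-Lipschitz in $L^1$. Replace the law of $c$ by its law under $P_{u,0}$, and the law of $q$ by its law under $P_{0,v}$. This changes $\mathbb ES$ by at most $6\iota$.

Define $\bar c_u$, $\bar q_v$, $T_1$ and $T_2$ from these two laws. Then (8) holds with $\varepsilon+3\iota$ in place of $\varepsilon$. The rest of Appendices A and B is unchanged. ∎

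### F.2 Nonnegative Costs

Let $\mathrm{DCE}_+$ be the part of (1) with $\theta\ge0$. Define the expected calibration errors
$$\mathrm{ECE}(q)=\mathbb E\big|q-\mathbb E[z_m\mid q]\big|,\qquad\mathrm{ECE}(c)=\mathbb E\big|c-\mathbb E[z_h\mid c]\big| .$$

**Proposition F.2.** *Let $K\ge2$ and $D\ge64n$. There is a distribution $\mu$ on $\{-1,1\}^D$ with the following property. Suppose a decoupled learner uses $n$ examples and satisfies*
$$\mathbb E[\mathrm{DCE}_++\mathrm{Reg}+\mathrm{ECE}(c)+\mathrm{ECE}(q)]\le\varepsilon$$
*for every $P$ with feature distribution $\mu$. Suppose also that $\mathbb E\|q-\beta\|_1\le1/16$ whenever $\beta=(7\pm x_j)/8$. Then $\varepsilon\ge1/(8192\log_2(64n))$.*

*Proof.* Modify $P_{u,v}$ so that class $1$ has probability $\alpha_u=(5+u)/8$, class $2$ has the remaining probability, and $\beta_v=(7+v)/8$. At every input, any classifier has accuracy at most $3/4$, while the expert has accuracy at least $3/4$. Hence
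$$\mathbb E(c-q)_+\le\mathbb E(c-\tfrac34)_++\mathbb E(\tfrac34-q)_+\le\mathrm{ECE}(c)+\mathrm{ECE}(q).$$
For $\theta<0$, the integrand of (1) is at most $\mathrm{ECE}(q)+2\,\mathbb P(q-c<\theta)$. Negative costs therefore contribute at most $2(\mathrm{ECE}(c)+\mathrm{ECE}(q))$ to (1). So $\mathbb E[\mathrm{DCE}+\mathrm{Reg}]\le2\varepsilon$ on these distributions.

Put $a(u)=8(\bar c_u-\bar c_0)$ and $b(v)=8(\bar q_v-\bar q_0)$. Appendix A now gives (3) with right side $1024\varepsilon$. Repeat Appendix B with $L$ the least even integer such that $2^L\ge16n$. The accuracy assumption gives $B_0\ge1/2$, and $B_L\le4n/2^L\le1/4$. Thus $1/4\le2048L\varepsilon$, with $L<\log_2(64n)$. ∎
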